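# Multilayer random dot product graphs: Optimal delay and resolution limits in nonparametric online change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online change point detection for unlabelled $L$-layer random dot product graphs with $n$ nodes and latent dimension $d$. The jump $\kappa$ is the supremum distance between the pre- and post-change distributions of the edge probabilities, smoothed by a kernel with bandwidth $h$. Up to a logarithm, Wang et al. (2023) obtained the delay $(L^2\vee d)/(nh^{2L+2}\kappa^2)$, under a condition that forces the mean edge probability to change. We remove this condition for all jumps above a resolution limit. We also reduce the delay to $1/(nh^{2L}\kappa^2)$, and to $1/(nh^{L}\kappa^2)$ when the smoothed densities are bounded and $nh^{L+2}\ge1$. Both rates are minimax optimal. For fixed $h$ and $d$, the resolution limit is $n^{-1/2}$ for Lipschitz kernels and $n^{-1}$ for kernels with a Lipschitz gradient, with no spectral assumption. If the pre-change model is well conditioned, it is $n^{-\beta/2}$ for kernels of smoothness $\beta$ and $e^{-cn}$ for the Gaussian kernel. These limits are sharp up to logarithmic factors, which in the Gaussian case appear in the exponent.

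## 1 Introduction

In many streams of multilayer networks, the nodes seen at one time cannot be matched to those seen at another. A natural model is the multilayer random dot product graph (MRDPG) of Jones and Rubin-Delanchy (2020), with latent positions redrawn at every time. A change is then a change in a distribution that is never observed directly.

Wang et al. (2023) measure such a change as follows. Let $\mathbf P_{12}\in[0,1]^L$ collect the edge probabilities of two random nodes, and let $b=0,1$ index the pre- and post-change models. For a kernel $\mathcal K$ and a bandwidth $h$, set
$$G_b(z)=\mathbb E_b\Big\{h^{-L}\mathcal K\Big(\frac{z-\mathbf P_{12}}h\Big)\Big\},\qquad \kappa=\sup_{z\in[0,1]^L}|G_0(z)-G_1(z)|.\tag{1}$$
For a Lipschitz kernel, a change at time $\Delta$ and false alarm probability $\alpha$, their Theorem 3 bounds the delay by a multiple of
$$\frac{(L^2\vee d)\log\{(n\vee\Delta)/\alpha\}}{nh^{2L+2}\kappa^2}.\tag{2}$$
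Besides spectral and signal-to-noise conditions, it requires a constant $C_{\mathcal K}>2$ such that
$$\kappa>C_{\mathcal K}\max_{b\in\{0,1\}}\sup_{z\in[0,1]^L}\Big|G_b(z)-h^{-L}\mathcal K\Big(\frac{z-\mu_b}h\Big)\Big|,\qquad \mu_b=\mathbb E_b\mathbf P_{12}.\tag{3}$$

Condition (3) implies $\mu_0\ne\mu_1$. It therefore excludes every change that preserves the edge densities. An example is a change of $a$ in a block model with two equally likely communities and connection probabilities $1/2\pm a$. Wang et al. (2023) attribute (3) largely to their proof, and conjecture that a sharper rate holds under a VC-type condition on the kernel. We determine how far (3) can be removed and what the optimal rate is.

### 1.1 Related literature

**Change points in networks.** Padilla et al. (2022) study offline localization for single-layer graphs with random latent positions. Later multilayer work treats labelled nodes, offline (Wang et al., 2026a) or with autoregressive edges (Wang et al., 2026b). Chen et al. (2026) examine the effect of misaligned nodes. We know of no improvement of (2) for the jump (1). For directly observed data with densities, Padilla et al. (2021) obtain the bandwidth dependence $h^{-L}$.

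**Testing with unlabelled graphs.** Dan (2026) gives sample sizes for detecting a difference in a motif density. That paper also shows that small perturbations of an Erdős–Rényi graph are costly to detect when they first appear in triangles or 4-cycles. Our Theorem 5(iii) carries such cancellations to any order.

**Bias reduction.** Higher-order debiasing of smooth functionals is studied by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026), among others. Removing bias through complex arguments goes back to Stefanski (1989). Complex numbers with prescribed power sums are a known device in approximation theory (Danchenko, 2008). We use them as node weights, and claim no novelty for the weights themselves.

### 1.2 List of contributions

Firstly, Theorem 2 replaces (3) by a lower bound on $\kappa$ alone, which is exponentially small in $n$ for the Gaussian kernel. It improves (2) by a factor of order at least $h^{-2}$. No spectral condition is placed on the post-change model.

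Secondly, Proposition 3 treats the case where (3) does hold, with no resolution limit. It removes $d$ and $\log n$ from (2), along with all spectral conditions. Thus every case covered by the earlier theorem remains covered.

Lastly, Theorem 4 shows that the delay in Theorem 2 is optimal. Theorem 5 shows that the resolution limits cannot be avoided. In particular, no procedure attains (2) if (3) is simply deleted.

### 1.3 Notation and organization of the paper

Let $[p]=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\lambda_d(\cdot)$ for the $d$th largest eigenvalue. Tuples of vectors and matrices carry the Euclidean norm of their entries. Transposes never involve conjugation. For a tensor $\mathbf A$, let $\mathbf A_{ij}=(\mathbf A_{i,j,l})_{l\in[L]}$.

As in Wang et al. (2023), $L$ is fixed. Unless stated otherwise, constants $c,C>0$ depend only on $L$, the kernel and its smoothness $\beta$ when $\beta\le2$. When $\beta\ge3$, they may also depend on $d$ and on $\gamma$ in Assumption 2.

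Section 2 concerns a single network, Section 3 the online problem and Section 4 the lower bounds. Proofs are in the Appendices.

## 2 Multilayer random dot product graphs

### 2.1 Model description

**Definition 1 (MRDPG).** A *model* consists of a distribution $\mathcal F$ on $\mathbb R^d$ with finite second moments and symmetric matrices $W_1,\dots,W_L$, such that $x^\top W_lx'\in[0,1]$ on the support of $\mathcal F$. Draw $X_1,\dots,X_n$ independently from $\mathcal F$ and put $\mathbf P_{i,j,l}=X_i^\top W_lX_j$. Given the positions, the entries $\mathbf A_{i,j,l}=\mathbf A_{j,i,l}$, $i\le j$, are independent Bernoulli$(\mathbf P_{i,j,l})$ variables.

Write $\Sigma=\mathbb E(X_1X_1^\top)$ and $S=\sum_l(\Sigma^{1/2}W_l\Sigma^{1/2})^2$. The model is *$\gamma$-regular* if $\lambda_d(S)\ge\gamma^2$. A block model with $d$ communities of positive probability is $\gamma$-regular for some $\gamma>0$ whenever $(W_1,\dots,W_L)$ has rank $d$.

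**Assumption 1 (The kernel function).** The kernel $\mathcal K:\mathbb R^L\to[0,1]$ has smoothness $\beta\in\{1,2,\dots\}\cup\{\infty\}$ in the following sense. For finite $\beta$, its partial derivatives of orders $0,\dots,\beta-1$ are bounded and Lipschitz. For $\beta=\infty$, it has a bounded holomorphic extension to $\{\zeta\in\mathbb C^L:\|\operatorname{Im}\zeta\|<3r_{\mathcal K}\}$ for some $r_{\mathcal K}>0$. Moreover, $h\le1$ and $nh^2\ge C_*d$ for a large enough constant $C_*$.

The triangular kernel has $\beta=1$. The Gaussian kernel $e^{-\|x\|^2/2}$ satisfies the assumption for every $\beta$, including $\infty$. With a small enough constant $c_*>0$, define
$$\epsilon_\beta=\Big(\frac d{nh^2}\Big)^{\beta/2}\quad(\beta<\infty),\qquad \epsilon_\infty=\exp(-c_*nh^2),\qquad \rho=\frac1{nh^2}.\tag{4}$$
We call $\epsilon_\beta$ the *resolution*.

### 2.2 Estimation of the smoothed density

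Let $f_z(x)=\mathcal K\{(z-x)/h\}$ and $g(z)=\mathbb Ef_z(\mathbf P_{12})$. We estimate $g$ from each network separately. Averaging over time then reduces the variance but not the bias, so the bias determines the resolution.

Let $m=\lfloor n/6\rfloor$, and fix disjoint node sets $I_1,\dots,I_6$ of size $m$. For $\beta\le2$, a plug-in estimator with the usual one-step correction suffices.

**Definition 2 (Estimator for $\beta\le2$).** Draw independent Bernoulli$(1/2)$ variables $\Omega_{ij}$, $(i,j)\in I_1\times I_2$. Let $\widehat{\mathbf P}_{:,:,l}$ be the rank-$d$ truncated singular value decomposition of $(2\Omega_{ij}\mathbf A_{i,j,l})_{i\in I_1,j\in I_2}$. Put
$$Y^+(z)=Y^-(z)=\frac2{m^2}\sum_{i\in I_1,j\in I_2}(1-\Omega_{ij})\big\{f_z(\widehat{\mathbf P}_{ij})+\nabla f_z(\widehat{\mathbf P}_{ij})^\top(\mathbf A_{ij}-\widehat{\mathbf P}_{ij})\big\},$$
omitting the gradient term when $\beta=1$.

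For smoother kernels, define $\omega_1,\dots,\omega_m\in\mathbb C$ by
$$\prod_{k=1}^m(1+\omega_k\zeta)=\sum_{r=0}^m\frac{\zeta^r}{r!}.\tag{5}$$
Assign one copy of these weights to the nodes of $I_3$ and another to those of $I_4$. Fix a perfect matching $\mathcal N$ between $I_5$ and $I_6$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$.

**Definition 3 (Estimator for $\beta\ge3$).** Let $\gamma>0$ be given.

(a) For $k\notin I_1$, let $a_k=m^{-1/2}(\mathbf A_{s,k,l})_{s\in I_1,l\in[L]}$. Let $\widehat C=m^{-1}\sum_{k\in I_2}a_ka_k^\top$, and let $\widehat U$ contain its $d$ leading orthonormal eigenvectors. Put $y_k=\widehat U^\top a_k$.

(b) For $(i,j)\in\mathcal N$, let
$$\widehat\theta_{ij}=\sum_{k\in I_3}\sum_{k'\in I_4}\omega_k\omega_{k'}\big(\mathbf A_{i,k,l}\,y_k,\ \mathbf A_{j,k',l}\,y_{k'},\ \mathbf A_{k,k',l}\,y_ky_{k'}^\top\big)_{l\in[L]}.$$

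(c) For a complex tuple $\vartheta=(u_l,v_l,M_l)_{l\in[L]}$, let $N=N(\vartheta)=\sum_lM_l^\top M_l$ and
$$\Psi(\vartheta)=\chi\Big(\frac{\gamma^6\|N^{-1}\|_{\mathrm F}}{128\sqrt d}\Big)\Big(v_l^\top N^{-1}\sum_{l'}M_{l'}^\top u_{l'}\Big)_{l\in[L]},$$
with $\Psi(\vartheta)=0$ if $N$ is singular.

(d) Extend $\mathcal K$ to $\widetilde{\mathcal K}:\mathbb C^L\to\mathbb R$. For $\beta=\infty$, let $\widetilde{\mathcal K}(\zeta)=\chi(\|\operatorname{Im}\zeta\|/r_{\mathcal K})\operatorname{Re}\mathcal K(\zeta)$. For finite $\beta$, let $\widetilde{\mathcal K}(\zeta)=\sum_{j=0}^{\beta-1}c_j\mathcal K(\operatorname{Re}\zeta+j\operatorname{Im}\zeta)$. Here the $c_j$ solve the Vandermonde system $\sum_jc_jj^r=\operatorname{Re}(\mathrm i^r)$, $0\le r<\beta$.

(e) If $\lambda_d(\widehat C)\ge\gamma^2/2$, put
$$Y^+(z)=Y^-(z)=\frac1m\sum_{(i,j)\in\mathcal N}\widetilde{\mathcal K}\Big(\frac{z-\Psi(\widehat\theta_{ij})}h\Big).$$
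Otherwise put $Y^+(z)=1$ and $Y^-(z)=0$.

Step (c) reconstructs $\mathbf P_{ij}$ by a form of the skeleton identity for low-rank matrices (Goreinov et al., 1997). Step (d) adapts the extension method of Hestenes (1941). The two default values in (e) ensure that an ill-conditioned post-change model cannot hide a change.

### 2.3 Theoretical guarantees

**Theorem 1.** *Under Assumption 1, for every model and every $z\in[0,1]^L$, both $V=g(z)-Y^+(z)$ and $V=Y^-(z)-g(z)$ satisfy*
$$\log\mathbb Ee^{\lambda V}\le C\Big\{\lambda\epsilon_\beta+\lambda^2\,\frac{g(z)+\rho}n\Big\},\qquad 0\le\lambda\le cn.\tag{6}$$
*If $\beta\le2$, or if the model is $\gamma$-regular, then (6) also holds for $-V$.*

Apart from $\epsilon_\beta$ and $\rho$, this is the bound for a kernel estimator built from $n$ directly observed copies of $\mathbf P_{12}$.

## 3 Online change point analysis with random latent positions

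### 3.1 Online change point detection

We observe independent networks $\mathbf A(1),\mathbf A(2),\dots$. Under $\mathbb P_\infty$, all follow the pre-change model. Under $\mathbb P_\Delta$, those after time $\Delta$ follow the post-change model. Let $\kappa$ be as in (1), and put
$$\overline G=\sup_{z\in[0,1]^L}\{G_0(z)\vee G_1(z)\},\qquad\text{so that}\quad\kappa\le\overline G\le h^{-L}.$$

**Assumption 2 (Conditioning).** If $\beta\ge3$, the pre-change model is $\gamma$-regular, for the $\gamma$ used in Definition 3.

We compare the first and last $s$ observations, a design also used by Tang et al. (2026), with a threshold that adapts to the variance.

**Definition 4 (Scan statistic and stopping rule).** For $\iota\in\{+,-\}$, let $\overline Y^\iota_{a,b}(z)$ be the average of $Y^\iota(z)$ over $\mathbf A(a+1),\dots,\mathbf A(b)$, with fresh variables $\Omega_{ij}$ for each network. Let $\mathcal Z_t=\{k/(n^2t):k=0,\dots,n^2t\}^L$ and
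$$q_{s,t}=\frac{\log(nt/\alpha)}{ns},\qquad\tau_{s,t}(y)=\epsilon_\beta+\sqrt{(|y|+\rho)q_{s,t}}+q_{s,t}.$$
Define
$$\widehat D_{s,t}=\max_{z\in\mathcal Z_t,\ \iota}\frac{|\overline Y^\iota_{t-s,t}(z)-\overline Y^\iota_{0,s}(z)|}{\tau_{s,t}\{\overline Y^\iota_{0,s}(z)\}},\qquad\widehat\Delta=\inf\Big\{t\ge2:\max_{1\le s\le t/2}\widehat D_{s,t}>C_\tau\Big\}.$$

The rule does not use $\kappa$, $\overline G$ or $\Delta$. Its cost at time $t$ is polynomial in $n$ and $t$.

### 3.2 Theoretical analysis of the detection procedure

**Theorem 2.** *There are constants $C_\tau,C_1>0$ for which the following holds, under Assumptions 1 and 2, for every $\alpha\in(0,1)$.*

*(i) $\mathbb P_\infty\{\widehat\Delta<\infty\}\le\alpha$.*

*(ii) Let*
$$\mathcal D=\Big(\overline G+\frac1{nh^{L+2}}\Big)\frac{\log(n\Delta/\alpha)}{nh^L\kappa^2}.\tag{7}$$
*If $h^L\kappa\ge C_1\epsilon_\beta$ and $\Delta\ge C_1\mathcal D$, then*
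$$\mathbb P_\Delta\big\{\Delta<\widehat\Delta\le\Delta+\lceil C_1\mathcal D\rceil\big\}\ge1-\alpha.$$

### 3.3 Comparisons with the existing literature

**The detection delay.** We always have $\mathcal D\le2\log(n\Delta/\alpha)/(nh^{2L}\kappa^2)$. This improves (2) by a factor of order $h^{-2}$, and by a further factor $d$ when $\beta\le2$. The required pre-change sample size falls by the same factor.

If $\overline G=O(1)$ and $nh^{L+2}\ge1$, the dependence on $h$ is $h^{-L}$, as for directly observed data in Padilla et al. (2021). Neither densities nor a VC-type condition are needed.

**The changes covered.** Theorem 2 allows $\mu_0=\mu_1$, and so covers the block model example in Section 1. It also allows small changes in heterogeneous networks. By contrast, for the Gaussian kernel with $h\le1$, taking $z=\mu_b$ in (3) gives $\mathbb E_b\|\mathbf P_{12}-\mu_b\|^2\le Ch^L\kappa$. Under (3), a small jump is thus possible only between nearly Erdős–Rényi models.

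When (3) does hold, counting edges is enough.

**Proposition 3.** *Let $n\ge2$, $h>0$ and $\alpha\in(0,1)$, and let $\mathcal K$ be any $C_{\mathrm{Lip}}$-Lipschitz function. There is a stopping time $\widetilde\Delta$ with $\mathbb P_\infty\{\widetilde\Delta<\infty\}\le\alpha$ for every model, and with the following property. If (3) holds and*
$$s:=\Big\lceil\frac{CL\log(2\Delta/\alpha)}{nh^{2L+2}\kappa^2}\Big\rceil\le\Delta,$$
*then $\mathbb P_\Delta\{\Delta<\widetilde\Delta\le\Delta+s\}\ge1-\alpha$. Here $C$ depends only on $C_{\mathrm{Lip}}$ and $C_{\mathcal K}$.*

Under Assumptions 1 and 2, running both rules at level $\alpha/2$ gives both guarantees at once.

## 4 Fundamental limits

Stopping times in this section may be randomized and may use full knowledge of both models.

**Theorem 4.** *Let $d\ge L$, and let $\mathcal K:\mathbb R^L\to[0,1]$ be integrable with $\mathcal K(0)>0$. There are $c,C>0$, depending on $(\mathcal K,L,d)$, with the following property. For $C\le G_*\le h^{-L}$ and $0<\kappa_*\le cG_*$, there are two $(64d)^{-1}$-regular models with $\overline G\le G_*$ and $\kappa\ge\kappa_*$, such that every stopping time $T$ with false alarm probability at most $\alpha\le1/16$ under both models satisfies (i) and (ii).*

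*(i) If $\mathbb P_\Delta\{T<\infty\}\ge1/2$, then $\Delta\ge cG_*\log(1/\alpha)/(nh^L\kappa_*^2)$.*

*(ii) If $s,\Delta_0$ are positive integers and $\mathbb P_\Delta\{\Delta<T\le\Delta+s\}\ge1/2$ for all $\Delta_0\le\Delta<2\Delta_0$, then*
$$s\ge\frac{cG_*}{nh^L\kappa_*^2}\log\frac{\lceil\Delta_0/s\rceil}\alpha.$$

Suppose that $nh^{L+2}G_*\ge1$. Under the conditions of Theorem 2, this is automatic if $G_*=h^{-L}$ or $\beta\le2$. The delay and the pre-change sample size in Theorem 2 are then optimal up to the logarithm. The delay is optimal up to a constant if, in addition, $n$ is at most polynomial in $\Delta$ and $\mathcal D\le\Delta^{1-c}$.

We turn to the resolution. Call two models *$\delta$-close* if the laws of one network under them are within total variation distance $\delta$. For such a pair, any $T$ with $\mathbb P_\infty\{T<\infty\}\le\alpha$ satisfies
$$\mathbb P_\Delta\{T\le\Delta+s\}\le\alpha+s\delta\quad\text{for all }\Delta,s.$$
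The delay is therefore at least of order $1/\delta$.

**Theorem 5.** *Let $L=1$, $h\le1/4$ and $n\ge2$.*

*(i) Let $\mathcal K$ be the cardinal B-spline of degree $\beta$, scaled to have support $[-1,1]$ and maximum one, and let $nh^2\ge\beta^2$. For each integer $J>\beta$, there are two $1/4$-regular models with $d=1$ that are $6n2^{-J}$-close and have*
$$h\kappa\ge c_\beta J^{-\beta-1}(nh^2)^{-\beta/2}.$$

*(ii) For the Gaussian kernel, there are two $1/4$-regular models with $d=1$ that are $0$-close and have $h\kappa\ge\exp(-Cn\log n)$, with $C$ absolute.*

*(iii) For the Gaussian kernel, $d\ge3$, $nh^2\ge C_d$ and $u\in(0,1]$, there are two models that are $2u^d$-close and have $h\kappa\ge c_du^2/(nh^2)$.*

The kernel in (i) has smoothness $\beta$, and is triangular for $\beta=1$. With $J=\lceil\log^2n\rceil$, a jump only polylogarithmically below $\epsilon_\beta$ forces a superpolynomial delay. For fixed $h$, part (ii) matches $\epsilon_\infty$ up to a factor $\log n$ in the exponent.

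Part (iii) shows that Assumption 2 cannot be dropped. Fix $h$ and $d\ge5$, and take $u=n^{-a}$ with $a>1/(d-4)$. Then (7) is at most of order $n^{1+4a}\log(n\Delta/\alpha)$, while the delay is at least of the larger order $n^{ad}$. Without conditioning, no resolution $n^{-1-\varepsilon}$ is therefore valid for all $d$, even for the Gaussian kernel.

In all three constructions, the eigenvalues of $\Sigma$, the norm of $\mathbb EX_1$ and $\|W_1\|_{\mathrm F}$ are of order one. They thus meet the spectral conditions in Assumption 2 of Wang et al. (2023).

## 5 Conclusions

Above the resolution $\epsilon_\beta$, a change in the smoothed distribution of edge probabilities can be detected at the minimax rate, whether or not the edge densities move. Slightly below it, some changes need a far longer delay or cannot be detected at all.

Several questions remain open. These include the logarithmic gaps in Theorem 5, the exact Gaussian resolution as $h\to0$, and the optimal delay when $\overline G\ll(nh^{L+2})^{-1}$. For $\beta\ge3$, our estimator needs $d$ and $\gamma$ as inputs. We have not optimized the constants or studied numerical performance.

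# Appendices

## A Proof of Theorem 1

### A.1 Additional notation

Write $\|V\|_{\psi_2}$ for the sub-Gaussian norm of $\|V\|$. We use its standard properties (Vershynin, 2018, Sections 2.5–2.6). These include $\mathbb E\|V\|^r\le(C\sqrt r\|V\|_{\psi_2})^r$, and $\|\sum_kV_k\|_{\psi_2}^2\le C\sum_k\|V_k\|_{\psi_2}^2$ for independent centred scalars. We also use three facts, with absolute constants.

- **(F1)** Suppose a function of independent variables changes by at most $b_k$ when its $k$th argument changes. Then its centred version has $\psi_2$-norm at most $C(\sum_kb_k^2)^{1/2}$ (McDiarmid, 1989).
- **(F2)** Independent centred Euclidean vectors with $\|V_k\|\le b_k$ satisfy $\|\sum_kV_k\|_{\psi_2}\le C(\sum_kb_k^2)^{1/2}$. This follows from (F1) and $\mathbb E\|\sum_kV_k\|^2\le\sum_kb_k^2$.
- **(F3)** An $m\times m$ matrix $E$ with independent centred entries in $[-2,2]$ satisfies $\mathbb P\{\|E\|>C_0(\sqrt m+x)\}\le2e^{-x^2}$ for $x>0$ (Vershynin, 2018, Theorem 4.4.5).

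Write $V\preceq(b,v)$ if $\log\mathbb Ee^{\lambda V}\le C(\lambda b+\lambda^2v)$ for $0\le\lambda\le cn$. By the Cauchy–Schwarz inequality, a bounded number of such relations can be added without independence. If $|\mathbb EV|\le Cb$ and $\|V-\mathbb EV\|_{\psi_2}^2\le Cv$, then $\pm V\preceq(b,v)$. Finally,
$$\mathbb P(\mathcal B)\le Ce^{-cn}\quad\text{implies}\quad C\mathbb 1_{\mathcal B}\preceq(\epsilon_\beta,0).\tag{8}$$
Indeed, the log moment generating function is at most $\mathbb P(\mathcal B)(e^{C\lambda}-1)\le C^2\lambda e^{-cn/2}$ for $\lambda\le cn/(2C)$. Since $h\le1$ and $c_*$ is small, $e^{-cn/2}$ is at most a constant times $\epsilon_\beta$.

### A.2 Auxiliary results

**Lemma 6.** *The weights in (5) satisfy $\sum_k\omega_k=1$ and $|\omega_k|\le8/m$. If $r\le m$ and $\varphi:[m]^r\to\mathbb C$ is invariant under relabelling of $[m]$, then*
$$\sum_{k_1,\dots,k_r}\omega_{k_1}\cdots\omega_{k_r}\varphi(k_1,\dots,k_r)=\varphi(1,\dots,r).$$

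**Proof.** For $|\zeta|\le m/8$, the right side of (5) differs from $e^\zeta$ by at most $\sum_{r>m}(e/8)^r<(e/8)^m<e^{-m/8}\le|e^\zeta|$. It therefore has no zero in this disc, which gives $|\omega_k|\le8/m$.

Near zero, the logarithm of (5) is $\zeta+O(\zeta^{m+1})$. Hence $\sum_k\omega_k=1$, and $\sum_k\omega_k^r=0$ for $2\le r\le m$.

The function $\varphi$ depends only on which arguments coincide. By inclusion–exclusion, it is a linear combination of the indicators that $a\mapsto k_a$ is constant on each block of a partition of $[r]$. For such an indicator, the left side is the product over blocks $B$ of $\sum_k\omega_k^{|B|}$. This is one if all blocks are singletons and zero otherwise, as is the right side. ∎

**Lemma 7.** *Let $\vartheta=(B_3W_lx,\,B_4W_lx',\,B_3W_lB_4^\top)_l$ with $B_3,B_4\in\mathbb C^{d\times d}$. If $N(\vartheta)$ is invertible and the cut-off in $\Psi$ equals one, then $\Psi(\vartheta)=(x^\top W_lx')_l$.*

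**Proof.** With $O=\sum_lW_lB_3^\top B_3W_l$, we have $N=B_4OB_4^\top$ and $\sum_lM_l^\top u_l=B_4Ox$. Both $B_4$ and $O$ are invertible. The $l$th coordinate of $\Psi(\vartheta)$ is thus $x'^\top W_lB_4^\top(B_4^\top)^{-1}x$. ∎

Let $\mathcal G$ be generated by the positions of, and the edges among, the nodes in $I_1\cup I_2$. Let $\mathcal T=\{\lambda_d(\widehat C)\ge\gamma^2/2\}$. Given $\mathcal G$, the pairs $(X_k,y_k)$, $k\in I_3\cup I_4$, are i.i.d., and $\|y_k\|\le\sqrt L$.

**Lemma 8.** *There is $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn}$, such that $\mathcal E\subset\mathcal T$ for $\gamma$-regular models. If $\mathcal E\cap\mathcal T$ is nonempty, the model can be parametrized so that $\|X_k\|\le C$ and $\|W_l\|\le1$. On $\mathcal E\cap\mathcal T$, the matrix $B=\mathbb E(y_kX_k^\top\mid\mathcal G)$ then satisfies*
$$\lambda_d\Big\{\sum_l(BW_lB^\top)^2\Big\}\ge\gamma^6/64.$$

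**Proof.** Let $H$ have rows $m^{-1/2}X_s^\top W_l\Sigma^{1/2}$, $(s,l)\in I_1\times[L]$. For $x$ in the support of $\mathcal F$,
$$\|\Sigma^{1/2}W_lx\|^2=\mathbb E(x^\top W_lX_1)^2\le1.\tag{9}$$
So $H^\top H$ is an average of $m$ i.i.d. matrices with mean $S$ and Frobenius norm at most $L$. Given $(X_s)_{s\in I_1}$, the matrix $\widehat C$ is an average of $m$ i.i.d. matrices with the same norm bound. Their mean is $HH^\top$ plus a diagonal matrix with entries in $[0,1/(4m)]$. By (F2), the event
$$\mathcal E=\{\|H^\top H-S\|\vee\|\widehat C-HH^\top\|\le\gamma^2/8\}$$
has the stated probability. On $\mathcal E$, Weyl's inequality gives $|\lambda_d(\widehat C)-\lambda_d(S)|\le\gamma^2/4$. This proves the inclusion.

If $\mathcal E\cap\mathcal T$ is nonempty, then $\lambda_d(S)\ge\gamma^2/4$, so $\Sigma$ is invertible. Replacing $(X_k,W_l)$ by $(\Sigma^{-1/2}X_k,\Sigma^{1/2}W_l\Sigma^{1/2})$ leaves $\mathbf P$, $H$ and $S$ unchanged, and makes $\Sigma$ the identity. Then $\|W_l\|_{\mathrm F}^2=\mathbb E\mathbf P_{1,2,l}^2\le1$, and (9) gives $\gamma^2\|x\|^2/4\le x^\top Sx\le L$.

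Finally, $B=\widehat U^\top H$, so $\lambda_d(BB^\top)\ge\gamma^2/2-\gamma^2/8\ge\gamma^2/4$ on $\mathcal E\cap\mathcal T$. Consequently $\sum_l\|BW_lB^\top v\|^2\ge(\gamma^2/4)^3\|v\|^2$ for all $v\in\mathbb R^d$. ∎

### A.3 Proof of Theorem 1

Fix $z$, and write $f=f_z$ and $g=g(z)$. Step 1 treats an oracle estimator, Step 2 the case $\beta\le2$, and Steps 3–6 the case $\beta\ge3$.

**Step 1 (The oracle).** Let $Y^*$ be the average of $f(\mathbf P_{ij})$ over $I_1\times I_2$ if $\beta\le2$, and over $\mathcal N$ otherwise. An average over a matching has $m$ i.i.d. terms in $[0,1]$ with mean $g$. Since $e^x\le1+x+x^2$ on $[-1,1]$, its centred log moment generating function is at most $\lambda^2g/m$ for $|\lambda|\le m$. The set $I_1\times I_2$ splits into $m$ matchings, so Jensen's inequality gives the same bound there, as in Hoeffding (1963). Thus
$$\pm(Y^*-g)\preceq(0,g/n).\tag{10}$$

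**Step 2 (The case $\beta\le2$).** Write $Y^\pm-Y^*=R_1+R_2+R_3$, where
$$R_1=\frac1{m^2}\sum_{i,j}(1-2\Omega_{ij})f(\mathbf P_{ij}),\qquad R_2=\frac2{m^2}\sum_{i,j}(1-\Omega_{ij})\nabla f(\widehat{\mathbf P}_{ij})^\top(\mathbf A_{ij}-\mathbf P_{ij}),$$
and $R_2=0$ if $\beta=1$. Given the positions, $R_1$ is a sum of independent centred terms. The same holds for $R_2$ given also $\Omega$ and the edges with $\Omega_{ij}=1$, which determine $\widehat{\mathbf P}$. Each term is at most $C/(m^2h)$ in size. Hence $\pm(R_1+R_2)\preceq(0,\rho/n)$.

By Taylor's theorem and Jensen's inequality,
$$|R_3|\le\frac C{m^2}\sum_{i,j}\frac{\|\widehat{\mathbf P}_{ij}-\mathbf P_{ij}\|^\beta}{h^\beta}\le C\Big\{\frac{\sum_{i,j}\|\widehat{\mathbf P}_{ij}-\mathbf P_{ij}\|^2}{m^2h^2}\Big\}^{\beta/2}.$$
Let $E_l=(2\Omega_{ij}\mathbf A_{i,j,l}-\mathbf P_{i,j,l})_{i,j}$. The estimation error in layer $l$ has rank at most $2d$ and spectral norm at most $2\|E_l\|$. The last sum is therefore at most
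$$8d\sum_l\|E_l\|^2\le Cd(m+\Xi),\qquad\Xi=\sum_l(\|E_l\|-C_0\sqrt m)_+^2.$$
It follows that $|R_3|\le C\epsilon_\beta(1+\Xi/m)$. By (F3), applied given the positions, and Hölder's inequality, $\mathbb Ee^{c\Xi}\le2$. Jensen's inequality gives $\log\mathbb Ee^{u\Xi}\le Cu$ for $0\le u\le c$. As $\epsilon_\beta\le1$, we obtain $|R_3|\preceq(\epsilon_\beta,0)$. Together with (10), this proves the theorem for $\beta\le2$.

**Step 3 (Decomposition).** In Steps 3–5, condition on $\mathcal G$ and assume that $\mathcal E\cap\mathcal T$ holds. Let $Z=(X_k,y_k)_{k\in I_3\cup I_4}$, and put
$$B_a=\sum_{k\in I_a}\omega_ky_kX_k^\top\quad(a=3,4),\qquad\delta=\|B_3-B\|_{\mathrm F}+\|B_4-B\|_{\mathrm F}.$$
For $(i,j)\in\mathcal N$, suppressing the pair index, define
$$\theta=(BW_lX_i,BW_lX_j,BW_lB^\top)_l,\qquad\bar\theta=(B_3W_lX_i,B_4W_lX_j,B_3W_lB_4^\top)_l.$$
Then $\|\bar\theta-\theta\|\le C\delta\le C$. Since the weights sum to one, $\widehat\theta=\bar\theta+\xi+\eta$, where $\xi=\sum_{k\in I_3\cup I_4}\xi_k$ and
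$$\xi_k=\begin{cases}\omega_k\big((\mathbf A-\mathbf P)_{i,k,l}\,y_k,\,0,\,0\big)_l,&k\in I_3,\\ \omega_k\big(0,\,(\mathbf A-\mathbf P)_{j,k,l}\,y_k,\,0\big)_l,&k\in I_4,\end{cases}$$
$$\eta=\sum_{k\in I_3,k'\in I_4}\omega_k\omega_{k'}\big(0,\,0,\,(\mathbf A-\mathbf P)_{k,k',l}\,y_ky_{k'}^\top\big)_l.$$
Given $(Z,X_i,X_j)$, the summands of $\xi$ and $\eta$ are independent and centred, with norms at most $C/m$ and $C/m^2$ respectively. By (F2),
$$\|\delta\|_{\psi_2}\le Cm^{-1/2},\qquad\|\xi\|_{\psi_2}\le Cm^{-1/2},\qquad\|\eta\|_{\psi_2}\le Cm^{-1}.\tag{11}$$
The last two bounds also hold given $Z$.

The map $\Psi$ vanishes near $\{\det N=0\}$, so it is smooth as a function of real and imaginary parts. All its arguments below lie in a ball of radius $C$, on which its first two derivatives are bounded by $C$. By Lemma 8, the cut-off equals one on a complex ball of radius $c$ about $\theta$, and $\Psi$ is holomorphic there. Lemma 7 then gives, for a small constant $c_0>0$,
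$$\Psi(\theta)=\mathbf P_{ij},\qquad\Psi(\bar\theta)=\mathbf P_{ij}\ \text{ if }\delta\le c_0.\tag{12}$$

Let $F(\vartheta)=\widetilde{\mathcal K}[\{z-\Psi(\vartheta)\}/h]$. The function $\widetilde{\mathcal K}$ agrees with $\mathcal K$ on $\mathbb R^L$. It has bounded derivatives of orders up to two, by Cauchy's estimates when $\beta=\infty$. Hence $F(\theta)=f(\mathbf P_{ij})$, and the derivatives of $F$ of orders $0,1,2$ are bounded by $C,\ C/h,\ C/h^2$. We must control
$$R=Y^\pm-Y^*=\frac1m\sum_{\mathcal N}\{F(\widehat\theta)-F(\theta)\}.$$

**Step 4 (Bias).** We first claim that every polynomial $p$ of degree at most $m$ in the complex coordinates satisfies
$$\mathbb E\{p(\widehat\theta)\mid X_i,X_j\}=p(\theta).\tag{13}$$
Write $\widehat\theta=\sum_{k,k'}\omega_k\omega_{k'}V_{kk'}$ as in Definition 3(b). Given $(X_i,X_j)$, the law of the array $(V_{kk'})$ is invariant under separate permutations of rows and columns. Entries in distinct rows and distinct columns are independent with mean $\theta$. Expand a monomial in $\widehat\theta$, and apply Lemma 6 to the row indices and then to the column indices. What remains is the expectation for distinct indices, which is the same monomial in $\theta$. This proves (13).

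Let $\varrho=ch$ with $c$ small, and $\zeta(w)=\{z-\Psi(\theta+w)\}/h$. We construct $\Phi$, holomorphic and bounded by $C$ on $\{\|w\|\le\varrho\}$, with $\Phi(0)=F(\theta)$.

For $\beta=\infty$, take $\Phi=\mathcal K\circ\zeta$. On this ball $\|\operatorname{Im}\zeta(w)\|\le r_{\mathcal K}$, so $F(\theta+w)=\operatorname{Re}\Phi(w)$.

For finite $\beta$, take $\Phi=p_0\circ\zeta$, where $p_0$ is the Taylor polynomial of $\mathcal K$ of degree $\beta-1$ at the real point $\zeta(0)$. The choice of the $c_j$ gives $\sum_jc_jp_0(a+jb)=\operatorname{Re}p_0(a+\mathrm ib)$ for real vectors $a,b$. Taylor's theorem then yields $|F(\theta+w)-\operatorname{Re}\Phi(w)|\le C(\|w\|/h)^\beta$ on the ball.

Let $\Phi_a$ be the homogeneous part of $\Phi$ of degree $a$. Cauchy's estimate along complex lines gives $|\Phi_a(w)|\le C(\|w\|/\varrho)^a$ for all $w$. Take $r=\beta$ if $\beta$ is finite, and any $1\le r\le m$ otherwise. Then
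$$\Big|F(\theta+w)-\operatorname{Re}\sum_{a<r}\Phi_a(w)\Big|\le C(2\|w\|/\varrho)^r\quad\text{for all }w.$$
For $\|w\|\le\varrho/2$, this follows by summing the geometric tail. For larger $w$, the left side is at most $C+C\sum_{a<r}2^{-a}(2\|w\|/\varrho)^a$, which gives the same bound.

Put $w=\widehat\theta-\theta$, and use (11) and (13). For a constant $C_2\ge1$,
$$|\mathbb ER|\le C\{C_2r/(mh^2)\}^{r/2}.$$
For $\beta=\infty$, choose $r=\lfloor mh^2/(e^2C_2)\rfloor$, which makes the bound at most $Ce^{-r}$. In every case $|\mathbb ER|\le C\epsilon_\beta$.

**Step 5 (Fluctuation).** Write $R=R_1+R_2+R_3$, where now
$$R_1=\frac1m\sum_{\mathcal N}\{F(\theta+\xi)-F(\theta)\},\quad R_2=(R-R_1)\mathbb 1\{\delta\le c_0\},\quad R_3=(R-R_1)\mathbb 1\{\delta>c_0\}.$$

Given $Z$, the $m$ terms of $R_1$ are i.i.d., and each is at most $C\|\xi\|/h$ in size. By (11), $\|R_1-\mathbb E(R_1\mid Z)\|_{\psi_2}\le C/(mh)$.

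Next, $\xi_k$ is conditionally centred and independent of $\xi-\xi_k$. A second-order expansion therefore gives
$$\big|\mathbb E\{F(\theta+\xi)-F(\theta+\xi-\xi_k)\mid Z,X_i,X_j\}\big|\le C/(mh)^2.$$
The conditional law of $\xi-\xi_k$ does not depend on $(X_k,y_k)$. So $\mathbb E(R_1\mid Z)$ has bounded differences $C/(mh)^2$. By (F1), its centred $\psi_2$-norm is at most $C\sqrt m/(mh)^2\le C/(mh)$.

On $\{\delta\le c_0\}$, the identity (12) and the derivative bounds for $\Psi$ give
$$\|\Psi(\widehat\theta)-\Psi(\theta+\xi)\|\le C\|\eta\|+\|\Psi(\bar\theta+\xi)-\Psi(\bar\theta)-\Psi(\theta+\xi)+\Psi(\theta)\|\le C(\|\eta\|+\delta\|\xi\|).$$
Thus $|R_2|\le C(\|\eta\|+\delta\bar\xi)/h$, with $\bar\xi=m^{-1}\sum_{\mathcal N}\|\xi\|$. Given $Z$, the average $\bar\xi$ has mean at most $Cm^{-1/2}$ and centred $\psi_2$-norm at most $C/m$. Since $\delta\le C$,
$$\delta\bar\xi\le C\delta m^{-1/2}+C|\bar\xi-\mathbb E(\bar\xi\mid Z)|.$$
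Hence $\|R_2\|_{\psi_2}\le C/(mh)$.

Finally, $|R_3|\le C\mathbb 1\{\delta>c_0\}$, and this event has probability at most $Ce^{-cn}$ by (11). With Step 4, this gives $|\mathbb E(R_1+R_2)|\le C\epsilon_\beta$. Applying (8) to $R_3$, we conclude that $\pm R\preceq(\epsilon_\beta,\rho/n)$.

**Step 6 (Removing the conditioning).** The last bound is uniform on $\mathcal E\cap\mathcal T$. So $\widetilde R=R\mathbb 1_{\mathcal E\cap\mathcal T}$ satisfies $\pm\widetilde R\preceq(\epsilon_\beta,\rho/n)$ unconditionally. We always have $|Y^\pm|\le C$, and on $\mathcal T^c$ we have $Y^-\le Y^*\le Y^+$. Therefore
$$Y^*-Y^+\le-\widetilde R+C\mathbb 1_{\mathcal E^c},\qquad Y^--Y^*\le\widetilde R+C\mathbb 1_{\mathcal E^c}.$$
For a $\gamma$-regular model, $\mathcal E\subset\mathcal T$, so also $|Y^\pm-Y^*-\widetilde R|\le C\mathbb 1_{\mathcal E^c}$. Combining these with (8) and (10) completes the proof. ∎

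## B Proofs of Theorem 2 and Proposition 3

### B.1 Proof of Theorem 2

Write $g_b=h^LG_b$, $\bar g=h^L\overline G$ and $\tilde\kappa=h^L\kappa$.

**Step 1 (A uniform event).** Let $\overline V$ be the average of $s$ independent copies of a variable satisfying (6), and let $v=\{g(z)+\rho\}/n$. Chernoff's bound with $\lambda=\min\{cn,\sqrt{x/(sv)}\}$ gives
$$\mathbb P\big[\overline V>C\{\epsilon_\beta+\sqrt{vx/s}+x/(ns)\}\big]\le e^{-x}.$$
Take $x=\log(16t^3|\mathcal Z_t|/\alpha)\le C\log(nt/\alpha)$. For a constant $C_3$,
$$\mathbb P\big[\overline V>C_3\tau_{s,t}\{g(z)\}\big]\le\frac\alpha{16t^3|\mathcal Z_t|}.\tag{14}$$

Let $\mathcal B$ be the event that $|\overline Y-g_0(z)|\le C_3\tau_{s,t}\{g_0(z)\}$ for all $t\ge2$, $s\le t/2$, $z\in\mathcal Z_t$ and $\iota$. Here $\overline Y$ ranges over those of $\overline Y^\iota_{0,s}(z)$ and $\overline Y^\iota_{t-s,t}(z)$ that involve only pre-change networks. For each $t$, this comprises at most $4t|\mathcal Z_t|$ one-sided inequalities. By Assumption 2, Theorem 1 and (14), $\mathbb P(\mathcal B^c)\le\sum_{t\ge2}\alpha/(4t^2)\le\alpha/2$.

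**Step 2 (False alarms).** Suppose the window $(0,s]$ precedes the change. Put $\tau=\tau_{s,t}\{g_0(z)\}$ and $\widehat\tau=\tau_{s,t}\{\overline Y^\iota_{0,s}(z)\}$. On $\mathcal B$,
$$|\tau-\widehat\tau|\le\sqrt{C_3\tau q_{s,t}}\le\tau/2+C_3q_{s,t}/2.$$
Since $q_{s,t}\le\tau\wedge\widehat\tau$, this gives
$$(2+C_3)^{-1}\tau\le\widehat\tau\le(2+C_3)\tau.\tag{15}$$
Set $C_\tau=2C_3(2+C_3)$. On $\mathcal B$, we then have $\widehat D_{s,t}\le C_\tau$ whenever all of the first $t$ networks are pre-change. This proves (i), and shows that $\widehat\Delta>\Delta$ on $\mathcal B$ under $\mathbb P_\Delta$.

**Step 3 (Detection).** Let $s=\lceil C_1\mathcal D\rceil\le\Delta$ and $t=\Delta+s$. Since $t\le2\Delta$ and $\tilde\kappa\le\bar g$,
$$q_{s,t}\le\frac{2\tilde\kappa^2}{C_1(\bar g+\rho)}\le\frac{2\tilde\kappa}{C_1},\qquad\tau_{s,t}\{g_b(z)\}\le\tilde\kappa\Big(\frac3{C_1}+\sqrt{\frac2{C_1}}\Big).\tag{16}$$
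The functions $g_b$ are Lipschitz with constant $C/h\le Cn$. Restricting the supremum in (1) to $\mathcal Z_t$ thus reduces $\tilde\kappa$ by at most $C/(nt)\le Cq_{s,t}$. For large $C_1$, some deterministic $z\in\mathcal Z_t$ has $|g_1(z)-g_0(z)|\ge\tilde\kappa/2$.

Suppose $g_1(z)>g_0(z)$. Theorem 1 applies to $g_1(z)-Y^+(z)$ for any post-change model. By (14), on $\mathcal B$ and outside a further event of probability at most $\alpha/2$,
$$\overline Y^+_{\Delta,t}(z)-\overline Y^+_{0,s}(z)\ge\tilde\kappa/2-C_3\tau_{s,t}\{g_0(z)\}-C_3\tau_{s,t}\{g_1(z)\}.$$
By (15) and (16), this exceeds $C_\tau\widehat\tau$ when $C_1$ is large. Hence $\widehat\Delta\le t$. If $g_1(z)<g_0(z)$, the same argument applies to $Y^-$. ∎

### B.2 Proof of Proposition 3

Let $\widehat\mu_{a,b}$ be the average of $\mathbf A_{2i-1,2i}(u)$ over $i\le\lfloor n/2\rfloor$ and $a<u\le b$. These vectors are independent, with norms at most $\sqrt L$. Put $e_{s,t}=C\{L\log(t/\alpha)/(ns)\}^{1/2}$, with $C$ a large absolute constant.

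By (F2), each of $\widehat\mu_{0,s}$ and $\widehat\mu_{t-s,t}$ is within $e_{s,t}$ of its mean, except with probability $\alpha/t^3$. With probability at least $1-\alpha$, this holds for all $t\ge2$ and $s\le t/2$. Let $\widetilde\Delta$ be the first $t$ at which $\|\widehat\mu_{t-s,t}-\widehat\mu_{0,s}\|>2e_{s,t}$ for some $s\le t/2$. On this event there is no false alarm.

By (3) and the triangle inequality,
$$(1-2/C_{\mathcal K})\kappa\le C_{\mathrm{Lip}}h^{-L-1}\|\mu_0-\mu_1\|.$$
For the stated $s$ and $t=\Delta+s$, this gives $\|\mu_0-\mu_1\|>4e_{s,t}$. Hence $\widetilde\Delta\le t$ on the same event. ∎

## C Proof of Theorem 4

**Step 1 (The models).** Partition $[d]$ into nonempty sets $\mathcal J_1,\dots,\mathcal J_L$. Let $W_l$ be diagonal, with entries $1/|\mathcal J_l|$ on $\mathcal J_l$ and zero elsewhere. In model $b$, let $X_1=0$ with probability $p_b$, and let $X_1$ be uniform on $[1/2,1]^d$ otherwise. Take
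$$p_0=G_*h^L/8,\qquad p_1=p_0+2h^L\kappa_*/\mathcal K(0)\le2p_0\le1/4.$$
Then $\lambda_d(\Sigma)\ge(3/4)(1/48)=1/64$, and so $\lambda_d(S)\ge(64d)^{-2}$.

Given $X_1,X_2\ne0$, the vector $\mathbf P_{12}$ has independent coordinates with bounded densities. The conditional mean $g^*(z)$ of $f_z(\mathbf P_{12})$ is therefore at most $C_4h^L$, and
$$g_b(z)=\{1-(1-p_b)^2\}\mathcal K(z/h)+(1-p_b)^2g^*(z).$$
If $G_*\ge2C_4/\mathcal K(0)$, then $g_b\le2p_b+C_4h^L\le G_*h^L$ and $g^*(0)\le\mathcal K(0)/2$. Moreover,
$$g_1(0)-g_0(0)=(p_1-p_0)(2-p_0-p_1)\{\mathcal K(0)-g^*(0)\}\ge h^L\kappa_*.$$
By data processing, the Kullback–Leibler divergence between the laws of one network is, in either direction, at most
$$I:=\frac{4n(p_1-p_0)^2}{3p_0}\le\frac{Cnh^L\kappa_*^2}{G_*}.$$

**Step 2 (Change of measure).** If an event has probability at least $1/2$ under $\mathbb P$ and at most $a\le1/16$ under $\mathbb Q$, data processing gives
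$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac12\log(1/a)-\log2\ge\tfrac14\log(1/a).$$

For (i), apply this to $\{T<\infty\}$, with $\mathbb P=\mathbb P_\Delta$ and with $\mathbb Q$ the law under which all networks follow model 1. The divergence is at most $\Delta I$.

For (ii), we use the disjoint window argument of Lai (1998). Let $N=\lceil\Delta_0/s\rceil$. The events $\{\Delta<T\le\Delta+s\}$, for $\Delta=\Delta_0+js$ and $0\le j<N$, are disjoint. One of them has $\mathbb P_\infty$-probability at most $\alpha/N$. It depends on the data only up to time $\Delta+s$, where the divergence of $\mathbb P_\Delta$ from $\mathbb P_\infty$ is at most $sI$. Hence $sI\ge\frac14\log(N/\alpha)$. ∎

## D Proof of Theorem 5

Parts (i) and (ii) use moment matching, familiar from lower bounds for binomial mixtures (Tian et al., 2017). Let $d=1$, $W_1=1$ and
$$\mathcal F_b=(1-p)\delta_1+p\nu_b,\qquad\nu_b=2^{1-J}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\binom Jj\delta_{1/2+ja},$$
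where $\delta_x$ is a point mass and $Ja\le1/16$. Both models are $1/4$-regular, because $X_1\ge1/2$. The measure $\nu_0-\nu_1$ annihilates polynomials of degree below $J$. Also,
$$g_0(z)-g_1(z)=2p(1-p)\int f_z\,\mathrm d(\nu_0-\nu_1)+p^2\iint f_z(xx')\,\mathrm d(\nu_0^{\otimes2}-\nu_1^{\otimes2}).\tag{17}$$

To compare the laws of a network, we switch the nodes from $\mathcal F_0$ to $\mathcal F_1$ one at a time. Fix an event and all positions but one. The probability of the event is a polynomial $Q(x)$ in the remaining position. Its degree is at most $n+1$, from $n-1$ edges and one loop.

### D.1 Proof of (i)

Take $p=1/2$, $r=1/(8\sqrt n)$ and $a=r/(2J)$.

**Step 1 (Closeness).** Let $x$ be complex with $|x-1/2|\le r$. Each of the $n$ Bernoulli parameters $w$ that involve $x$ has $\operatorname{Re}w\in[1/10,9/10]$ and $|\operatorname{Im}w|\le2r$. Hence
$$|w|+|1-w|\le1+10(\operatorname{Im}w)^2\le1+1/n,$$
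and $|Q(x)|\le e$. By Cauchy's estimates, the Taylor polynomial of $Q$ of degree $J-1$ at $1/2$ has error at most $2e2^{-J}$ on $[1/2,1/2+r/2]$. One switch thus changes the probability by at most $p\cdot4e2^{-J}\le6\cdot2^{-J}$. Summing over the nodes gives the claim.

**Step 2 (The jump).** For some $b_\beta>0$, we have $\mathcal K(1-x)=b_\beta x_+^\beta$ whenever $x\le2/(\beta+1)$. Take $z=h+1/2+ua\in[0,1]$ with $u\in[0,J]$, and note that $Ja/h\le2/(\beta+1)$. The double integral in (17) vanishes, since $xx'<1/2\le z-h$. Therefore
$$g_0(z)-g_1(z)=b_\beta2^{-J}(a/h)^\beta\psi(u),\qquad\psi(u)=\sum_{j=0}^J(-1)^j\binom Jj(j-u)_+^\beta.$$
Apply Taylor's formula with integral remainder to $\phi(x)=\cos(\pi x)$. Since $J>\beta$,
$$2^J=\sum_{j=0}^J(-1)^j\binom Jj\phi(j)=\frac1{\beta!}\int_0^J\phi^{(\beta+1)}(u)\psi(u)\,\mathrm du.$$
Thus $\sup_{[0,J]}|\psi|\ge\beta!\,2^J/(\pi^{\beta+1}J)$. Substituting $a=1/(16J\sqrt n)$ completes the proof. ∎

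### D.2 Proof of (ii)

Let $J\in\{n+2,n+3\}$ be even, and let $a=h/(4J^2)$. As $\deg Q<J$, the models are $0$-close.

By the mean value theorem for finite differences, for some $x\in[0,1/(4J)]$,
$$\int f_{1/2}\,\mathrm d(\nu_0-\nu_1)=2^{1-J}(a/h)^J\mathcal K^{(J)}(x).$$
Writing $\mathcal K(x)=\mathbb E\cos(x\xi)$ with $\xi$ standard normal, we get
$$|\mathcal K^{(J)}(x)|=|\mathbb E\xi^J\cos(x\xi)|\ge(J-1)!!\{1-(J+1)x^2/2\}\ge1/2.$$
The integral thus has modulus at least $\varepsilon=(8J^2)^{-J}$. With $p=\varepsilon/4$, (17) gives $h\kappa\ge2p(1-p)\varepsilon-p^2\ge\varepsilon^2/4\ge\exp(-Cn\log n)$. ∎

### D.3 Proof of (iii)

**Step 1 (The models).** Let $J=d-1$, and write $p_r(w)=\sum_{a=1}^Jw_a^r$. The Jacobian of $(p_1,\dots,p_J)$ is nonzero at points with distinct coordinates. By the inverse function theorem, there are $w^0,w^1\in(0,1/J)^J$, depending only on $d$, with
$$p_2(w^0)\ne p_2(w^1),\qquad p_r(w^0)=p_r(w^1)\quad\text{for }r\in[J]\setminus\{2\}.$$
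Let $X_i=(1,\phi_{i1},\dots,\phi_{iJ})^\top$, with independent uniform signs $\phi_{ia}$. In model $b$, take $W_1=\operatorname{diag}(1/2,\varepsilon w^b)$, where $\varepsilon=u\varepsilon_0$ and $\varepsilon_0=1/(4\sqrt n)$.

Then $\mathbf P_{ij}=1/2+\varepsilon k^b_{ij}$, where $k^b_{ij}=\sum_aw^b_a\phi_{ia}\phi_{ja}\in[-1,1]$. Since
$$g_b(1/2)=1-\frac{\varepsilon^2p_2(w^b)}{2h^2}+O(\varepsilon^4/h^4),$$
the bound on $h\kappa$ follows when $nh^2\ge C_d$.

**Step 2 (Cancellation).** The loops are i.i.d., independent of the other edges, and have the same law in both models because $p_1$ agrees. They may therefore be ignored. The likelihood of the other edges, relative to independent Bernoulli$(1/2)$ edges, has the orthonormal expansion
$$\mathcal L_b=\sum_E(2\varepsilon)^{|E|}t_b(E)\prod_{ij\in E}(2\mathbf A_{ij}-1),\qquad t_b(E)=\mathbb E\prod_{ij\in E}k^b_{ij},$$
where $E$ ranges over simple graphs on $[n]$.

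Expand $t_b(E)$ as a sum over colourings of the edges by $a\in[J]$. A colouring contributes only if all degrees in each colour class are even. Every nonempty class then has at least three edges. A partition of $E$ into such classes, of sizes $e_1,\dots,e_q$, contributes the sum of $\prod_i(w^b_{a_i})^{e_i}$ over distinct $a_1,\dots,a_q$. By inclusion–exclusion, this is a fixed polynomial in $p_3(w^b),\dots,p_{|E|}(w^b)$. Hence $t_0(E)=t_1(E)$ whenever $|E|\le d-1$.

**Step 3 (Closeness).** We use a second moment calculation, as in Mossel et al. (2015) and Dan (2026). Let primes denote an independent copy of the signs, and let $S_{aa'}=\sum_i\phi_{ia}\phi'_{ia'}$. Then
$$\sum_E(2\varepsilon_0)^{2|E|}t_b(E)^2=\mathbb E\prod_{i<j}\{1+4\varepsilon_0^2k^b_{ij}(k^b_{ij})'\}\le\mathbb E\exp\Big(\sum_{a,a'}w^b_aw^b_{a'}\frac{S_{aa'}^2}{8n}\Big).$$
The weights $w^b_aw^b_{a'}$ sum to at most one. By Jensen's inequality, the last expression is at most $\mathbb E\exp\{S_{11}^2/(8n)\}\le(3/4)^{-1/2}<2$. By Step 2 and Parseval's identity,
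$$\|\mathcal L_0-\mathcal L_1\|_{L^2}^2=\sum_{|E|\ge d}u^{2|E|}(2\varepsilon_0)^{2|E|}\{t_0(E)-t_1(E)\}^2\le8u^{2d}.$$
The total variation distance is at most $\frac12\|\mathcal L_0-\mathcal L_1\|_{L^2}\le2u^d$. ∎
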